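\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Convergence Rates of Fast PALM and\\ Fast Proximal Linearized ADMM with Parallel Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Li, Lin and Yan introduced two accelerated methods for linearly constrained composite convex programs. Their Fast Proximal Augmented Lagrangian Method (Fast PALM) has rate $O(1/K^2)$. Its linearized version with parallel splitting (Fast PL-ADMM-PS) has rate $O(L/K^2+1/K)$. We give one short proof of both rates. After a square is completed around the optimal multiplier, the quadratic growth of the primal subproblem yields the primal distance, the dual distance and the feasibility term together, so the multiplier needs no analysis of its own. We recover the first bound exactly and the second with better constants. We also show that the iterates of the second method are always bounded.
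\end{abstract}

\section{Introduction}

This note concerns the convex program with $n$ blocks of variables
\begin{equation}\label{problem}
\min_{x=(x_1,\dots,x_n)} f(x)=\sum_{i=1}^n\big(g_i(x_i)+h_i(x_i)\big),
\quad\text{s.t.}\quad \A x=\sum_{i=1}^n\A_i x_i=b.
\end{equation}
The blocks lie in Euclidean spaces and the maps $\A_i$ are linear. Each $h_i$ is proper, convex and lower semicontinuous, and each $g_i$ is convex with an $L_i$-Lipschitz gradient, $L_i>0$. A typical instance pairs a square or logistic loss with an $\ell_1$ or nuclear norm. We fix a saddle point $(x^*,\lambda^*)$, so that $\A x^*=b$ and $-\A^T\lambda^*\in\partial f(x^*)$.

Write $g=\sum_i g_i$, $h=\sum_i h_i$, $r(x)=\A x-b$, $\|x\|_M^2=\langle x,Mx\rangle$ and $\cL=\diag(L_1I,\dots,L_nI)$. The only outside result we use is the textbook inequality \cite[Theorem 2.1.5]{nesterov}, summed over the blocks:
\begin{equation}\label{smooth}
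0\le g(x)-g(y)-\langle\nabla g(y),x-y\rangle\le\tfrac12\|x-y\|_{\cL}^2
\qquad\text{for all }x,y.
\end{equation}
As in \cite{lu}, progress is measured by the convergence function
\[
\Phi_\rho(x)=f(x)-f(x^*)+\langle\lambda^*,r(x)\rangle+\frac{\rho}{2}\|r(x)\|^2,\qquad \rho\ge0.
\]
It vanishes at $x^*$ and is nonnegative by the saddle point conditions.

The augmented Lagrangian method goes back to Hestenes \cite{hestenes} and Powell \cite{powell}. Ouyang et al.\ \cite{ouyang} accelerated the linearized two-block ADMM with respect to the smooth part of the objective. Lu, Li, Lin and Yan \cite{lu}, building on Tseng's scheme \cite{tseng}, obtained the rate $O(1/K^2)$ for one block and a partial acceleration for many blocks updated in parallel. For each of their two methods they prove a primal proposition and a dual proposition, sum over the iterations, and pass to the output point by an averaging formula.

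The shortest earlier proof of the one-block rate that we know is due to Xu \cite[Lemma 2.4 and Theorem 2.6]{xu}, for slightly different parameters. It starts from the subgradient optimality condition, substitutes the multiplier update, and converts the primal and the dual inner products into differences of squares. That theorem does not allow the augmented term to be linearized \cite[Remark 2.1]{xu}, so it does not cover parallel splitting. Sabach and Teboulle \cite{sabach} unify many Lagrangian methods through an inequality for the values of the primal subproblem. This is close to our viewpoint, but they still treat the multiplier in a further lemma, and their $O(1/K^2)$ rate assumes strong convexity. The Lyapunov analyses of related inertial methods in \cite{luo,he} also compute primal and dual increments and then cancel the cross terms.

We show that the separate dual calculation can be dropped. Our contributions are the following.
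\begin{itemize}
\item We rewrite the primal subproblem so that it contains the square $\|\lambda^k+\beta_k r(x)-\lambda^*\|^2$. At $x^*$ this is the old dual error, and at the minimizer it is the new one. Comparing the two points gives a one-step estimate for both methods (Proposition~\ref{prop:step}).
\item One scalar induction then gives Theorems 1 and 2 of \cite{lu}, the second with better constants. The same estimate gives the boundedness result, Theorem 3 of \cite{lu}, without its extra hypotheses.
\end{itemize}
Table~\ref{tab} compares the proofs. Ours are given in full in the supplementary material.

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.7cm}|p{4.1cm}|p{4.1cm}|p{3.5cm}}
\hline
 & Lu et al.\ \cite{lu} & Xu \cite{xu} & This note\\ \hline
Primal distance & optimality condition and polarization, per method & optimality condition and polarization & one growth inequality\\ \hline
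Dual distance & a separate proposition, per method & substitution and a second polarization & the same inequality\\ \hline
Penalty in $\Phi_\rho$ & averaging formula and Jensen's inequality & not in the error measure & carried in the convex model of $\Phi_\rho$\\ \hline
Rate $L/K^2+1/K$ & auxiliary multiplier and summation by parts & not treated & a change of metric in the same proof\\ \hline
\end{tabular}
\caption{How each proof obtains the parts of the estimates.}\label{tab}
\end{table}

The tools we use are known. Completing the square gives Powell's shifted penalty \cite{powell}, also called the scaled form \cite[Section 3.1.1]{boyd}. The pairing of a linearized model with a growth inequality is Tseng's argument for accelerated proximal gradient methods \cite{tseng}, and the growth inequality is classical \cite{chen}. Reading a linearized penalty as a proximal term is standard \cite{deng,xu}. Our induction is a recursive form of the summation bounds in \cite[Lemma 2.4]{ouyang}. The step we have not seen in earlier proofs is to center the square at $\lambda^*$ \emph{before} applying the growth inequality.

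\section{Fast Proximal Augmented Lagrangian Method}

Both methods use the weights $\theta_0=1$ and $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$. Equivalently,
\begin{equation}\label{theta}
\theta_0=1,\qquad \theta_k\in(0,1)\quad\text{and}\quad\theta_k^2=(1-\theta_k)\theta_{k-1}^2\quad(k\ge1).
\end{equation}
Given $x^0,z^0,\lambda^0$, penalties $\beta_k>0$ and self-adjoint operators $M_k\succeq\theta_k\cL$, consider the iteration
\begin{subequations}\label{iter}
\begin{align}
y^{k+1}&=(1-\theta_k)x^k+\theta_kz^k,\label{iter-y}\\
z^{k+1}&=\argmin_x\ \langle\nabla g(y^{k+1}),x\rangle+h(x)+\langle\lambda^k,\A x\rangle
+\frac{\beta_k}{2}\|r(x)\|^2+\frac12\|x-z^k\|_{M_k}^2,\label{iter-z}\\
x^{k+1}&=(1-\theta_k)x^k+\theta_kz^{k+1},\label{iter-x}\\
\lambda^{k+1}&=\lambda^k+\beta_k\,r(z^{k+1}).\label{iter-l}
\end{align}
\end{subequations}
The subproblem is strongly convex, so $z^{k+1}$ is well defined, and $h$ is finite at $z^{k+1}$ and $x^{k+1}$. Terms with the factor $1-\theta_0$ are read as zero, even if $h(x^0)=+\infty$. We put $D_{x^*}=\|z^0-x^*\|$ and $D_{\lambda^*}=\|\lambda^0-\lambda^*\|$.\footnote{These are the quantities used in the proofs of \cite{lu}. The introduction of \cite{lu} writes $x^0$ in place of $z^0$, which presumes $x^0=z^0$: since $\theta_0=1$, the point $x^0$ has no influence on later iterates.}

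\paragraph{Algorithm 1 (Fast PALM \cite{lu}).}
Let $n=1$ and $L=L_1$. Run \eqref{iter} with $M_k=L\theta_kI$ and $\beta_k=1/\theta_k$.

\medskip
We state the one-step estimate for the general iteration, so that it also serves in the next section.

\begin{proposition}\label{prop:step}
Let $E_k(z,\lambda)=\frac12\|z-x^*\|_{M_k}^2+\frac1{2\beta_k}\|\lambda-\lambda^*\|^2$. For $0\le\rho\le\beta_k$, iteration \eqref{iter} satisfies
\begin{equation}\label{step}
\Phi_\rho(x^{k+1})\le(1-\theta_k)\Phi_\rho(x^k)
+\theta_k\big(E_k(z^k,\lambda^k)-E_k(z^{k+1},\lambda^{k+1})\big).
\end{equation}
\end{proposition}

\begin{theorem}[{\cite[Theorem 1]{lu}}]\label{thm:palm}
For every $K\ge0$, Algorithm 1 satisfies
\[
\Phi_1(x^{K+1})\le\frac{2}{(K+2)^2}\big(LD_{x^*}^2+D_{\lambda^*}^2\big).
\]
\end{theorem}

Estimates of the type \eqref{step} are known; the case $\rho=0$ follows from \cite[Lemma 2.4]{xu}. Our contribution is the derivation. It compares two values of the objective in \eqref{iter-z}, uses no optimality condition in subgradient form, and leaves no primal--dual cross terms to cancel.

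\section{Fast Proximal Linearized ADMM with Parallel Splitting}

We now allow any number of blocks in \eqref{problem}.

\paragraph{Algorithm 2 (Fast PL-ADMM-PS \cite{lu}).}
Fix $\beta>0$ and $\eta_i>n\|\A_i\|^2$. Run \eqref{iter} with $\beta_k=\beta$, replacing \eqref{iter-z} by the $n$ independent updates
\begin{equation}\label{block}
z_i^{k+1}=\argmin_{x_i}\ \big\langle\nabla g_i(y_i^{k+1})+\A_i^T\big(\lambda^k+\beta r(z^k)\big),x_i\big\rangle
+h_i(x_i)+\frac{L_i\theta_k+\beta\eta_i}{2}\|x_i-z_i^k\|^2.
\end{equation}
Put $L_{\max}=\max_iL_i$, $\eta_{\max}=\max_i\eta_i$ and $P=\beta\big(\diag(\eta_1I,\dots,\eta_nI)-\A^T\A\big)$.

\begin{proposition}\label{prop:metric}
We have $0\prec P\preceq\beta\eta_{\max}I$, and Algorithm 2 is iteration \eqref{iter} with $M_k=\theta_k\cL+P$ and $\beta_k=\beta$.
\end{proposition}

As in the analysis of \cite{lu}, let $X$ be a set containing $x^*$ and the iterates $z^k$, and let $\Lambda$ be a set containing $\lambda^*$ and the iterates $\lambda^k$. Their diameters are $D_X$ and $D_\Lambda$.

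\begin{theorem}\label{thm:ps}
For every $K\ge0$, Algorithm 2 satisfies
\[
\Phi_\beta(x^{K+1})\le\frac{2L_{\max}D_{x^*}^2}{(K+2)^2}
+\frac{\beta\eta_{\max}D_X^2}{K+2}+\frac{D_\Lambda^2}{\beta(K+2)}.
\]
\end{theorem}

Theorem 2 of \cite{lu} bounds $\Phi_{\alpha\beta}(x^{K+1})$, for a certain $0<\alpha\le1/(n+1)$, by the same expression with the last two terms doubled. Since $\Phi_{\alpha\beta}\le\Phi_\beta$, it follows from Theorem~\ref{thm:ps}.

It remains to ask when the diameters are finite. Theorem 3 of \cite{lu} assumes that $\A$ is onto, that $\{z^k\}$ is bounded, and that $\partial h$ and $\nabla g$ are bounded on bounded sets. The existence of a saddle point is already enough.

\begin{theorem}\label{thm:bounded}
The sequences $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ and $\{\lambda^k\}$ of Algorithm 2 are bounded.
\end{theorem}

Thus $X$ and $\Lambda$ can always be chosen compact. Our bound on their size grows with $L_{\max}$, so we do not claim that the diameters in Theorem~\ref{thm:ps} can be replaced by $D_{x^*}$ and $D_{\lambda^*}$.

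\section{Conclusions}

The dual error of an augmented Lagrangian step can be read off from its primal subproblem, once the penalty is centered at $\lambda^*$. Tseng's argument for accelerated proximal gradient methods then applies to the linearly constrained problem almost unchanged. It proves the rates of Fast PALM and Fast PL-ADMM-PS together, since the two methods differ only in $M_k$ and $\beta_k$. The algorithms are those of \cite{lu}, where numerical experiments can be found.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

Section~\ref{sec:lemmas} proves two elementary lemmas. Sections~\ref{sec:palm} and~\ref{sec:ps} prove the statements of the main text in order.

\section{Some Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:growth}
Let $H\succeq0$, let $Q-\frac12\|\cdot\|_H^2$ be proper and convex, and let $z$ minimize $Q$. Then $Q(x)\ge Q(z)+\frac12\|x-z\|_H^2$ for all $x$.
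\end{lemma}

\begin{proof}
The function $R=Q-\frac12\|\cdot-z\|_H^2$ is convex and $R(z)=Q(z)$. So for $0<s<1$,
\[
Q(z)\le Q\big(z+s(x-z)\big)\le(1-s)Q(z)+sR(x)+\tfrac{s^2}{2}\|x-z\|_H^2.
\]
Subtract $(1-s)Q(z)$, divide by $s$ and let $s\to0$ to get $Q(z)\le R(x)$.
\end{proof}

By \eqref{theta}, $\theta_k/\theta_{k-1}=\sqrt{1-\theta_k}$, which lies between $1-\theta_k$ and $1-\theta_k/2$. Hence, for $k\ge1$,
\begin{equation}\label{thetafacts}
(1-\theta_k)\theta_{k-1}\le\theta_k
\qquad\text{and}\qquad
\frac1{\theta_k}\ge\frac1{\theta_{k-1}}+\frac12.
\end{equation}
In particular, $\theta_k$ decreases and $\theta_k\le2/(k+2)$.

\begin{lemma}\label{lem:rec}
Suppose that $u_k,v_k\ge0$ and
\begin{equation}\label{rec}
\phi_{k+1}\le(1-\theta_k)\phi_k+\theta_k^2(u_k-u_{k+1})+\theta_k(v_k-v_{k+1})\qquad(k\ge0).
\end{equation}
Then $\displaystyle\phi_{K+1}\le\frac{4u_0}{(K+2)^2}+\frac{2\bar v}{K+2}$, where $\bar v=\max_{k\le K}v_k$.
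\end{lemma}

\begin{proof}
It suffices to show that $\phi_{k+1}\le\theta_k^2(u_0-u_{k+1})+\theta_k(\bar v-v_{k+1})$ for $0\le k\le K$. For $k=0$ this follows from \eqref{rec}. For $k\ge1$, multiply the bound for $\phi_k$ by $1-\theta_k$. By \eqref{theta}, \eqref{thetafacts} and $\bar v\ge v_k$,
\[
(1-\theta_k)\phi_k\le\theta_k^2(u_0-u_k)+\theta_k(\bar v-v_k).
\]
Inserting this into \eqref{rec} completes the induction.
\end{proof}

\section{Convergence Analysis of Fast PALM}\label{sec:palm}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\ell_\rho(x)$ be $\Phi_\rho(x)$ with the term $g(x)$ replaced by its linearization $g(y^{k+1})+\langle\nabla g(y^{k+1}),x-y^{k+1}\rangle$. Then $\ell_\rho$ is convex, and \eqref{smooth} says that
\begin{equation}\label{sandwich}
\ell_\rho(x)\le\Phi_\rho(x)\le\ell_\rho(x)+\tfrac12\|x-y^{k+1}\|_{\cL}^2.
\end{equation}
Up to an additive constant, the objective in \eqref{iter-z} is
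\[
Q(x)=\ell_0(x)+\frac1{2\beta_k}\big\|\lambda^k+\beta_kr(x)-\lambda^*\big\|^2+\frac12\|x-z^k\|_{M_k}^2,
\]
because the term $-\langle\lambda^*,r(x)\rangle$ of the expanded square cancels $\langle\lambda^*,r(x)\rangle$ in $\ell_0$. Since $r(x^*)=0$ and $\ell_0(x^*)\le\Phi_0(x^*)=0$, we have $Q(x^*)\le E_k(z^k,\lambda^k)$. Lemma~\ref{lem:growth} with $H=M_k+\beta_k\A^T\A$ and $x=x^*$ therefore gives
\begin{align}
E_k(z^k,\lambda^k)&\ge Q(z^{k+1})+\tfrac12\|z^{k+1}-x^*\|_{M_k}^2+\tfrac{\beta_k}{2}\|r(z^{k+1})\|^2\notag\\
&=\ell_{\beta_k}(z^{k+1})+\tfrac12\|z^{k+1}-z^k\|_{M_k}^2+E_k(z^{k+1},\lambda^{k+1}),\label{key}
\end{align}
where the equality uses \eqref{iter-l}. Next, $x^{k+1}-y^{k+1}=\theta_k(z^{k+1}-z^k)$. By \eqref{sandwich}, \eqref{iter-x} and the convexity of $\ell_\rho$,
\begin{align*}
\Phi_\rho(x^{k+1})&\le\ell_\rho(x^{k+1})+\tfrac{\theta_k^2}{2}\|z^{k+1}-z^k\|_{\cL}^2\\
&\le(1-\theta_k)\Phi_\rho(x^k)+\theta_k\Big[\ell_\rho(z^{k+1})+\tfrac{\theta_k}{2}\|z^{k+1}-z^k\|_{\cL}^2\Big].
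\end{align*}
As $\rho\le\beta_k$ and $\theta_k\cL\preceq M_k$, \eqref{key} bounds the bracket by $E_k(z^k,\lambda^k)-E_k(z^{k+1},\lambda^{k+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:palm}]
In Algorithm 1 we have $\beta_k\ge1$ and $E_k(z^j,\lambda^j)=\theta_ku_j$, where
\[
u_j=\tfrac L2\|z^j-x^*\|^2+\tfrac12\|\lambda^j-\lambda^*\|^2.
\]
So \eqref{step} with $\rho=1$ is \eqref{rec} with $\phi_k=\Phi_1(x^k)$ and $v_k=0$. Apply Lemma~\ref{lem:rec}.
\end{proof}

\section{Convergence Analysis of Fast PL-ADMM-PS}\label{sec:ps}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
For $x\ne0$, the Cauchy--Schwarz inequality gives
\[
0\le\|\A x\|^2\le n\sum_i\|\A_i\|^2\|x_i\|^2<\sum_i\eta_i\|x_i\|^2,
\]
which proves the bounds on $P$. Since $r(x)=r(z^k)+\A(x-z^k)$,
\[
\frac\beta2\|r(x)\|^2+\frac12\|x-z^k\|_P^2
=\beta\langle\A^Tr(z^k),x\rangle+\frac\beta2\sum_i\eta_i\|x_i-z_i^k\|^2+\text{const}.
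\]
So for $M_k=\theta_k\cL+P$, the objective in \eqref{iter-z} is the sum of the objectives in \eqref{block} plus a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
By Proposition~\ref{prop:metric}, $E_k(z^j,\lambda^j)=\theta_ku_j+v_j$, where
\[
u_j=\tfrac12\|z^j-x^*\|_{\cL}^2,\qquad
v_j=\tfrac12\|z^j-x^*\|_P^2+\tfrac1{2\beta}\|\lambda^j-\lambda^*\|^2.
\]
So \eqref{step} with $\rho=\beta$ is \eqref{rec} with $\phi_k=\Phi_\beta(x^k)$. Apply Lemma~\ref{lem:rec}, noting that $2u_0\le L_{\max}D_{x^*}^2$ and $2\bar v\le\beta\eta_{\max}D_X^2+D_\Lambda^2/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Keep the notation of the previous proof, and recall that $\phi_k\ge0$. Dividing \eqref{rec} by $\theta_k$ gives
\[
W_{k+1}:=\frac{\phi_{k+1}}{\theta_k}+\theta_ku_{k+1}+v_{k+1}
\le\frac{1-\theta_k}{\theta_k}\phi_k+\theta_ku_k+v_k.
\]
The right side equals $u_0+v_0$ for $k=0$. For $k\ge1$ it is at most $W_k$, by \eqref{thetafacts}. Hence $v_k\le W_k\le u_0+v_0$ for all $k\ge1$. Since $P\succ0$, the sequences $\{z^k\}$ and $\{\lambda^k\}$ are bounded. For $k\ge1$, the points $x^k$ and $y^k$ are convex combinations of $z^0,\dots,z^k$, so they are bounded too.
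\end{proof}

\end{document}
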